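# Minimax Rates for Point Cloud Signals on Unknown Polyhedral Domains with Bounded Branching

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Convergence theory for smoothing over complicated domains usually treats the domain as fixed and known. We determine how the risk depends on its complexity. We consider domains in $[0,1]^p$, $p\ge3$, cut out by $M$ noncrossing simplices and having a bounded number of local components at each point. Signals are $s$-Hölder on connected subsets, the design density is bounded, and the errors are sub-Gaussian. Up to constant factors, the worst-case minimax squared risk is the smaller of $1$ and
$$\sum_{k=0}^{p}\big(M^{\tau_k}/n\big)^{2s/(2s+p-k)},$$
where $\tau_k<2$ is the largest fractional domination number of a tournament on $k$ vertices. For odd $k$, $\tau_k=2k/(k+1)$. A one-round distributed estimator attains this rate without knowing the domain, for an explicit range of numbers of workers, although it uses exhaustive search. In three dimensions, the result also holds for signals with bounded $s$th derivatives, and it needs no bound on local components. The proof rests on a sharp bound for the number of compartments of such a domain, whose exponent is below two in every dimension.

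**KEYWORDS:** Complex domains; Distributed learning; Joints; Leakage; Minimax rate

## 1. Introduction

Signals recorded on point clouds often live on objects with holes, cracks and internal walls. Two nearby locations may then carry unrelated values, and a smoother that ignores the geometry leaks information between them (Ramsay 2002). Li et al. (2024) addressed this problem with penalized splines on tetrahedral partitions. Wang et al. (2025) developed a distributed version based on domain decomposition, with the rate of Stone (1982) as the benchmark. Their work raises two questions about the domain itself.

First, how much does a complicated domain cost? When the domain is fixed as the sample grows, its complexity is absorbed into constants. Counting the cells of a mesh gives a pessimistic answer. A polyhedron with $M$ faces in $\mathbb R^3$ can require order $M^2$ convex pieces (Chazelle 1984). General bounds for vertical decompositions in $\mathbb R^3$ are also at least quadratic (Agarwal, Ezra, and Sharir 2026), and the classical binary space partition in $\mathbb R^p$ has size $O(M^{p-1})$ (Paterson and Yao 1990).

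Second, how much does it cost not to know the domain? Wang et al. (2025) suggest surface reconstruction in this case, but a crack of zero width leaves no trace in the design points. Related theory covers unknown smooth discontinuities (Korostelev and Tsybakov 1993), rectangular partitions with a given number of cells (Chatterjee and Goswami 2021), and pointwise density estimation on geometrically complex domains (Bertin and Klutchnikoff 2026). These results do not give the risk in terms of the number of boundary pieces.

In this article, we answer both questions in the worst-case sense. We observe independent copies of $(\mathbf X,Y)$ satisfying
$$Y_i=m(\mathbf X_i)+\sigma(\mathbf X_i)\varepsilon_i,\qquad \mathbf X_i\in\Omega\subset(0,1)^p,\quad i=1,\ldots,n. \tag{1}$$
Suppose that the design density is bounded, the errors are sub-Gaussian, and $m$ and its $s$th derivatives are bounded. For domains in $\mathbb R^3$ cut out by $M$ noncrossing triangles, the minimax rate is
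$$\min\Big\{1,\ n^{-2s/(2s+3)}+(M/n)^{s/(s+1)}+M^{3/2}/n\Big\}. \tag{2}$$
The upper and lower bounds match up to constants, whether or not $\Omega$ is known. We obtain the corresponding rate in every dimension $p\ge3$, for domains with bounded branching and signals that are Hölder on connected subsets.

The main step is geometric. While $M$ hyperplanes can enclose order $M^p$ compartments, we show that a domain of bounded branching cut out by $M$ noncrossing walls has $O(M^{\tau_p})$ components. The exponent $\tau_p$ is sharp and is always less than two. At a suitable corner of each component, the noncrossing condition orients every pair of walls and so produces a tournament. We count these corners by the polynomial method.

Several ingredients come from earlier work. The exponent $3/2$ is familiar from interlaced rods (Paterson and Yao 1992), joints of lines (Guth and Katz 2010), and depth cycles (Aronov, Miller, and Sharir 2020). Our extremal domains generalize the rod construction. The corner count adapts the handicap method of Yu and Zhao (2023) and Tidor, Yu, and Zhao (2022), and it is a variant of the hypergraph joints theorem of Chao and Yu (2024). The tournament argument has a Boolean analogue, which bounds block sensitivity by unambiguous certificate complexity (Ben-David, Hatami, and Tal 2017).

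Section 2 defines the domains, signals and exponents. Section 3 presents the estimator and the main results. Section 4 constructs the least favorable domains, and Section 5 concludes. The upper bounds are proved in the supplementary material at the end of the article.

## 2. An Overview of Domains and Signals

### 2.1. From Walls to Domains

A *wall* is a closed $(p-1)$-dimensional simplex in $\mathbb R^p$. A family of walls is *noncrossing* if their relative interiors are pairwise disjoint. Walls may share boundaries, and one wall may end on the interior of another in a T-junction. We impose no condition on angles, sizes or separation.

Let $\mathfrak D(M)$ consist of the nonempty sets $\Omega$ that are unions of connected components of $(0,1)^p\setminus\bigcup F$, where $F$ ranges over a noncrossing family of at most $M$ walls. We say that $\Omega$ has *branching at most* $\nu$ if, for every $x\in\mathbb R^p$, all sufficiently small balls centered at $x$ meet $\Omega$ in at most $\nu$ components. Lipschitz polyhedra have $\nu=1$, and an isolated crack has $\nu=2$. Denote this subclass by $\mathfrak D(M,\nu)$.

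For an integer $K\ge1$, the *$K$-cubes* are the open cubes of the regular grid of side $1/K$. We write $\Omega_K$ for the part of $\Omega$ that lies in these cubes.

### 2.2. Signal Classes

For $s>0$, let $\mathcal H^s(\Omega)$ consist of the functions $m:\Omega\to[-1,1]$ with the following property: for every connected open $U\subset\Omega$, some polynomial $q$ of degree less than $s$ satisfies
$$\sup_U|m-q|\le(\operatorname{diam}U)^s .$$
This is the polynomial approximation form of the Hölder condition. It permits jumps across walls because it involves only connected sets.

For integer $s$, we also use the Sobolev class of Wang et al. (2025). Let $\mathcal W^s(\Omega)$ consist of the functions with $|m|\le1$ and $\max_{|\alpha|=s}\|D^\alpha m\|_{\infty,\Omega}\le1$. This condition controls $m$ through lengths of paths rather than through diameters.

### 2.3. Tournament Exponents

A *tournament* $T$ on $\{1,\ldots,k\}$ orients each pair of vertices. Put $S_i=\{i\}\cup\{j:i\to j\}$. Its fractional domination number is the common value of two dual linear programs,
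$$\tau(T)=\min_{w\ge0}\Big\{\sum_iw_i:\sum_{i:\,j\in S_i}w_i\ge1\ \ \forall j\Big\}
=\max_{a\ge0}\Big\{\sum_ja_j:\sum_{j\in S_i}a_j\le1\ \ \forall i\Big\}. \tag{3}$$
Define $\tau_k=\max_T\tau(T)$ and $\tau_0=0$.

For feasible $a$ with sum $A$, multiply the $i$th constraint by $a_i$ and add. This gives $(A^2+\sum a_i^2)/2\le A$, and hence $A\le2k/(k+1)$. For odd $k$, a regular tournament attains equality. Adding a sink shows that $\tau_k$ is nondecreasing. Therefore
$$\tau_k=\frac{2k}{k+1}\quad(k\text{ odd}),\qquad 2-\frac2k\le\tau_k\le2-\frac2{k+1}\quad(k\ge2\text{ even}).$$
Clearly $\tau_2=1$. A tournament on four vertices has either a vertex that beats all others, or a directed triangle at least two of whose vertices beat the fourth. Putting weight $1/2$ on that triangle shows that $\tau_4=3/2$.

Finally, set
$$N(M,K)=\sum_{k=0}^pM^{\tau_k}K^{p-k},\qquad
\rho_{n,M}=\min\Big\{1,\sum_{k=0}^p\big(M^{\tau_k}/n\big)^{2s/(2s+p-k)}\Big\}.$$

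## 3. Distributed Learning on an Unknown Domain

### 3.1. The Estimator

Fix a degree $d\ge0$ and an integer $\kappa\ge1$. Each of $\kappa^p$ workers holds the observations in one $\kappa$-cube $Q$. The first $n_1=\lfloor n/2\rfloor$ observations are used for fitting, and the remaining $n_2$ for selection.

**Candidate partitions.** Let $K\le2n$ be a multiple of $\kappa$, and let $0\le t\le n$. Divide $Q$ into open *voxels* of side $\eta=1/(Kn^2)$. Given any $t$ walls, call a voxel *free* if it meets none of them. The *component partition* groups two free voxels together when they lie in the same component of a $K$-cube minus the walls.

When $p=3$, we also use a *path partition*. Describe each wall by one affine equation and three affine inequalities, and form the arrangement of these planes and the voxel planes. Two free voxels are *linked* if they are joined by a chain of at most $75n^2$ successively incident cells, all lying in one $K$-cube and off the walls. Using a fixed order of the voxels, greedily choose a maximal pairwise unlinked set of free voxels. Attach every free voxel to the first chosen voxel linked to it.

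Let $\mathfrak P_{Q,K,t}$ be the finite set of all partitions obtained as the $t$ walls and their descriptions vary. Give each member the weight $\pi=\{2n(n+1)|\mathfrak P_{Q,K,t}|\}^{-1}$.

**Local fits.** For a partition $\mathcal P$, let $V_{\mathcal P}$ be the space of functions that are polynomials of degree at most $d$ on each class and vanish elsewhere. To predict at $x$, put $\mathbf X_0=x$, and let $H$ be the orthogonal projector onto $\{(g(\mathbf X_i))_{i=0}^{n_1}:g\in V_{\mathcal P}\}$. Define
$$\widehat g_{\mathcal P}(x)=\text{the truncation to }[-1,1]\text{ of }\sum_{i=1}^{n_1}H_{0i}Y_i. \tag{4}$$
Including the query point in the design is a device from online regression (Vovk 2001; Forster and Warmuth 2002). It makes shape conditions on the classes unnecessary.

> **Algorithm 1.** Distributed estimation on an unknown domain.
>
> **Inputs:** The data, $d$, $\kappa$, and $\lambda=\min\{1/2,1/(4\bar\sigma^2)\}$, with $\bar\sigma$ as in (A2) below.
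>
> **Step 1.** Each worker computes (4) for every candidate $(K,t,\mathcal P)$.
>
> **Step 2.** Each worker selects a candidate minimizing
> $$\sum_{i>n_1,\ \mathbf X_i\in Q}\{Y_i-\widehat g_{\mathcal P}(\mathbf X_i)\}^2+\lambda^{-1}\log(1/\pi)$$
> and sends its fit to the master.
>
> **Output:** The function $\widehat m$ that equals the selected fit on each $Q$.

### 3.2. Theoretical Properties

Throughout, $p\ge3$, $M\ge1$ and $n\ge4$. Let $\mu$ be the distribution of $\mathbf X$, and write $\|g\|^2=\int g^2\,d\mu$. We use the following assumptions.

**(A1)** $\mu(\Omega)=1$, and $\mu$ has a Lebesgue density bounded by a constant $\bar f\ge2^p$.

**(A2)** The error $\xi=\sigma(\mathbf X)\varepsilon$ satisfies $\mathrm E(e^{u\xi}\mid\mathbf X)\le e^{u^2\bar\sigma^2/2}$ for all real $u$, where $\bar\sigma>0$ is known.

**(A3)** $0<s\le d+1$, and one of the following holds:

- (a) $\Omega\in\mathfrak D(M,\nu)$ and $m\in\mathcal H^s(\Omega)$;
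- (b) $p=3$, $\Omega\in\mathfrak D(M)$, and either $m\in\mathcal H^s(\Omega)$, or $s$ is an integer and $m\in\mathcal W^s(\Omega)$.

Assumption (A1) allows regions without data, because the loss is weighted by $\mu$. Our first result is the geometric bound.

**Theorem 1.** *There are constants $c_p,C_p>0$, depending only on $p$, such that for every $\Omega\in\mathfrak D(M,\nu)$ and $K\ge1$, the set $\Omega_K$ has at most $C_p\nu N(M,K)$ components. For all $M$ and $K$, there is $\Omega\in\mathfrak D(M,1)$ for which $\Omega_K$ has at least $c_pN(M,K)$ components.*

Taking $K=1$, the largest number of components of a domain in $\mathfrak D(M,\nu)$ has order $M^{\tau_p}$ for fixed $\nu$. The next two results determine the minimax rate.

**Theorem 2.** *Suppose that (A1)–(A3) hold and that*
$$1\le\kappa\le\max\{1,\ \rho_{n,M}^{-1/(2s)}(\log n)^{-1/2}\}.$$
*Then $\mathrm E\|\widehat m-m\|^2\le C\rho_{n,M}$. The constant depends only on $p,s,d,\bar f,\bar\sigma$ and, under (A3)(a), on $\nu$.*

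**Theorem 3.** *Let $s>0$, and let the errors be independent $N(0,\bar\sigma^2)$ variables. For all $n$ and $M$, there is $\Omega\in\mathfrak D(M,1)$ of volume at least $2^{-p}$ such that, under the uniform design on $\Omega$,*
$$\inf_{\widetilde m}\ \sup_{m\in\mathcal H^s(\Omega)}\mathrm E\|\widetilde m-m\|^2\ge c\,\rho_{n,M}.$$
*Here $\widetilde m$ may depend on $\Omega$, and $c>0$ depends only on $p,s,\bar\sigma$. For integer $s$, the same bound holds for $\mathcal W^s(\Omega)$.*

**Corollary 1.** *Under (A1), (A2) and either part of (A3), with $\nu$ fixed in part (a), the worst-case minimax risk has order $\rho_{n,M}$ whether the domain is known or unknown. In particular:*

1. *Stone's rate $n^{-2s/(2s+p)}$ holds uniformly over the domains if and only if $M=O(n^{1/(2s+p)})$.*
2. *Uniformly consistent estimation is possible if and only if $M=o(n^{1/\tau_p})$.*

In item 1, necessity follows from the term $k=1$, and sufficiency from $\tau_k\le k$. Item 2 follows from the monotonicity of $\tau_k$. Since $\tau_p<2$, order $\sqrt n$ walls permit consistency in every fixed dimension.

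**Remark 1.** For $p=3$, the rate has the order given in (2). For $p=4$, which includes space-time point clouds, it has order
$$\min\{1,\ n^{-s/(s+2)}+(M/n)^{2s/(2s+3)}+(M^{3/2}/n)^{2s/(2s+1)}\}.$$
With $\kappa=1$, Algorithm 1 requires no knowledge of $\Omega$, $M$, $\nu$, or $s\in(0,d+1]$.

**Remark 2.** The terms with $k\ge3$ are caused by T-junctions. Suppose that no wall meets the relative interior of another. Within each $K$-cube, each side of a wall then borders a single component, so $\Omega_K$ has only $O(K^p+MK^{p-1})$ components.

## 4. Least Favorable Domains

This section proves Theorem 3 and the lower bound in Theorem 1. It suffices to obtain each of the $p+1$ terms separately. Put $M_0=2\,p!$. If $M<M_0$, the term $k=0$ dominates up to a constant. For that term we use $\Omega=(0,1)^p$.

Now let $M\ge M_0$ and $1\le k\le p$. Choose a tournament and a feasible vector $a$ in (3) with $\sum a_j=\tau_k$. On the $j$th axis, $j\le k$, place $t_j=\lfloor(M/M_0)^{a_j}\rfloor$ disjoint closed intervals in $(0,1)$, each of length $1/(2t_j)$.

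A *plate of type $i$* is the subset of $[0,1]^p$ obtained by fixing $x_i$ at an endpoint of an interval and, for every $j$ with $i\to j$, restricting $x_j$ to one interval. There are $2\prod_{j\in S_i}t_j\le2M/M_0$ such plates. Each splits into $(p-1)!$ walls, so there are at most $M$ walls in total.

These walls are noncrossing. Plates of the same type are disjoint. If $i\to j$, then $x_j$ is interior to an interval on the relative interior of a plate of type $i$, whereas it is an endpoint on a plate of type $j$.

Let $\Omega$ be the union of the open boxes $I_1^\circ\times\cdots\times I_k^\circ\times(0,1)^{p-k}$ over all choices of intervals. The plates miss these boxes and cover their boundaries inside the unit cube. The boxes have disjoint closures, so $\Omega\in\mathfrak D(M,1)$, and its volume is $2^{-k}$. The set $\Omega_K$ has at least
$$B=K^{p-k}\prod_jt_j\asymp M^{\tau_k}K^{p-k}$$
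components. This proves the lower bound in Theorem 1.

For Theorem 3, let $K$ be the least positive integer with $K^{2s+p-k}\ge n/M^{\tau_k}$. Cut each box by the $K$-grid in its last $p-k$ coordinates. On each of the $B$ pieces, place a rescaled smooth bump of height $\pm c_0K^{-s}$ that depends only on those coordinates. When $k=p$, the bump is a constant.

Every connected subset of $\Omega$ lies in one box. By Taylor's theorem, all $2^B$ signals therefore belong to $\mathcal H^s(\Omega)$ when $c_0$ is small. For integer $s$, they also belong to $\mathcal W^s(\Omega)$.

Each bump has squared norm of order $K^{-2s}/B$. Changing one sign thus gives a Kullback–Leibler divergence of $O(nK^{-2s}/B)=O(1)$. Assouad's lemma (Tsybakov 2009, chap. 2) yields a risk of at least
$$cK^{-2s}\ge c'\min\{1,(M^{\tau_k}/n)^{2s/(2s+p-k)}\}.\qquad\square$$

## 5. Conclusions and Discussion

For the classes considered here, the effect of the domain on the worst-case risk is described by the exponents $\tau_0,\ldots,\tau_p$, all of which are below two. Not knowing the domain costs only a constant factor in this risk. The same is true of distributing the data over the range of workers in Theorem 2.

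The results have several limitations. Algorithm 1 searches over exponentially many candidates, so it establishes what is statistically attainable and is not a practical replacement for spline smoothing. The least favorable domains are disconnected, and a particular domain may be much easier. We have not treated classes defined by an $L_2$ roughness penalty. For $p\ge4$, we have not determined whether the same rate holds with unbounded branching or for $\mathcal W^s(\Omega)$.

## Supplementary Material

### A. Proof of the Upper Bound in Theorem 1

A *frame* at $x$ is a basis $u_1,\ldots,u_p$. It gives coordinates $z$ through $x+\sum z_ju_j$. A nonzero affine function vanishing at $x$ has the form $\sum c_jz_j$, and its *pivot* is the least $j$ with $c_j\ne0$.

For a flat (affine subspace) $L\ni x$, let $\Pi(L)$ be the set of pivots of the nonzero affine functions that vanish on $L$. By Gaussian elimination, the variables $z_j$ with $j\notin\Pi(L)$ are coordinates on $L$. On $L$, each pivot variable is a linear combination of *later* nonpivot variables.

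**Lemma A.1.** *Let $\mathcal L_1,\ldots,\mathcal L_p$ be finite sets of flats. Let $w_i\ge0$ and $W=\sum w_i$. Suppose that each point $x$ of a nonempty finite set $J$ has a frame and flats $L_i(x)\in\mathcal L_i$ through $x$ such that*
$$\sum_{i:\ j\in\Pi(L_i(x))}w_i\ge1\qquad(j=1,\ldots,p). \tag{5}$$
*Then $|J|\le(p!)^{W-1}\prod_i|\mathcal L_i|^{w_i}$.*

*Proof.* We have $W\ge1$. By scaling the weights slightly and passing to the limit, we may assume that $W>1$. Fix a large integer $D$ and real numbers $\alpha_x$, $x\in J$, with distinct fractional parts.

*Step 1: signatures.* For a nonzero polynomial $g$ of degree at most $D$, let $x\in J$ minimize $\operatorname{ord}_xg-\alpha_x$, where $\operatorname{ord}$ is the order of vanishing. In the frame at $x$, let $z^\gamma$ be the lexicographically largest monomial in the lowest-order homogeneous part of $g$, with $z_1\succ\cdots\succ z_p$. Call $(x,\gamma)$ the *signature* of $g$. Let $G_x=G_x(\alpha,D)$ be the set of exponents that occur with $x$.

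The signature is the position of the first nonzero entry in a fixed ordering of all Taylor coefficients at the points of $J$. By echelon form, the number of signatures equals the dimension of the space:
$$\sum_x|G_x|=\binom{D+p}{p}. \tag{6}$$
Apply the same definition to polynomials on a flat $L$, using the points of $J\cap L$ and their nonpivot coordinates. This gives sets $G_{x,L}$ with
$$\sum_{x\in J\cap L}|G_{x,L}|\le(D+1)^{\dim L}. \tag{7}$$

*Step 2: projection.* Let $\gamma\in G_x$ and $x\in L$. Write $\gamma=\gamma'+\gamma''$, where $\gamma'$ is supported on $\Pi(L)$ and $\gamma''$ on its complement. We claim that $\gamma''\in G_{x,L}$.

Take $g$ with signature $(x,\gamma)$, and put $f=(\partial^{\gamma'}g)|_L$, differentiating in the frame at $x$. The lowest-order part of $\partial^{\gamma'}g$ at $x$ has largest monomial $z^{\gamma''}$. Restriction to $L$ replaces pivot variables by later variables, so this monomial survives and remains the largest. Hence the order at $x$ drops by exactly $|\gamma'|$. At every other point of $J\cap L$, it drops by at most $|\gamma'|$. Thus $f$ has signature $(x,\gamma'')$.

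*Step 3: balancing.* Put
$$\bar g=|J|^{-1}\binom{D+p}p,\qquad E_D=\binom{D+|J|+p}p-\binom{D+p}p=o(D^p).$$
Raising $\alpha_x$ by one cannot enlarge $G_{x'}$ for $x'\ne x$. We show that it enlarges $G_x$ by at most $E_D$ elements.

Multiply $g$ by $|J|-1$ affine functions, one vanishing at each other point and none vanishing at $x$. This shows that the new $G_x$ is contained in $G_x(\alpha,D+|J|)$. All the sets $G_{x'}(\alpha,D)$ increase with $D$, so (6) gives $|G_x(\alpha,D+|J|)|\le|G_x(\alpha,D)|+E_D$.

Now repeatedly raise by one the value $\alpha_x$ at any point with $|G_x|<\bar g-E_D$. Once a point has been raised, it satisfies $|G_x|<\bar g$ at all later times. Suppose that the process never stops. Orders of vanishing are at most $D$, so eventually $G_x=\emptyset$ at every point raised only finitely often. At that stage $|G_x|<\bar g$ for all $x$, which contradicts (6). We can therefore choose $\alpha$ so that
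$$\frac{|G_x|}{(D+1)^p}\ge\frac{1-o(1)}{p!\,|J|}\qquad\text{for all }x\in J. \tag{8}$$

*Step 4: counting.* We use the inequality of Finner (1992). If nonnegative functions $f_i$ depend on subsets $B_i$ of a family of independent variables, and $\theta_i\ge0$ satisfy $\sum_{i:j\in B_i}\theta_i\le1$ for every $j$, then $\mathrm E\prod f_i^{\theta_i}\le\prod(\mathrm Ef_i)^{\theta_i}$.

Apply it to the uniform distribution on $\{0,\ldots,D\}^p$. Take $B_i$ to be the complement of $\Pi(L_i(x))$, $f_i$ the indicator of $G_{x,L_i(x)}$, and $\theta_i=w_i/(W-1)$. The hypothesis holds by (5). Step 2 gives
$$\Big(\frac{|G_x|}{(D+1)^p}\Big)^{W-1}\le\prod_ib_{x,i}^{w_i},\qquad b_{x,i}=\frac{|G_{x,L_i(x)}|}{(D+1)^{\dim L_i(x)}}.$$
By (7), $\sum_xb_{x,i}\le|\mathcal L_i|$. Take geometric means over $x$, apply the arithmetic–geometric mean inequality and (8), and let $D\to\infty$. We obtain
$$(p!\,|J|)^{1-W}\le\prod_i(|\mathcal L_i|/|J|)^{w_i},$$
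which is the assertion. $\square$

The next lemma supplies a corner in every component, convex or not.

**Lemma A.2.** *Let $U\subset\mathbb R^p$, $p\ge0$, be a nonempty bounded open union of cells of a finite hyperplane arrangement. There are $x\in\overline U$ and a frame at $x$ such that, for all small $\epsilon>0$,*
$$y=x+\sum_{j=1}^p\epsilon^ju_j\in U,\qquad y-\epsilon^ju_j\notin U\quad(j=1,\ldots,p).$$

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Let $x$ be a vertex of the polytope $\operatorname{conv}\overline U$. There are a linear function $\ell$ and $c>0$ with $\ell(v-x)\ge c|v-x|>0$ for all $v\in U$.

Near $x$, the set $U$ agrees with $x+\Gamma$ for an open cone $\Gamma$. The section $\Gamma\cap\{\ell=1\}$ satisfies the hypotheses in dimension $p-1$. Let $u_1$ be the point, and $u_2,\ldots,u_p\in\ker\ell$ the frame, given by induction. Scaling by $\epsilon$ proves that $y\in U$ and gives the assertions for $j\ge2$. For $j=1$, note that $\ell(y-\epsilon u_1-x)=0$. $\square$

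*Proof of the upper bound in Theorem 1.* Let $\mathcal A$ be an arrangement of hyperplanes defining the walls. Move the facets of the $K$-cubes inward by small generic amounts, using one amount for each coordinate direction. The new facets lie on a family $\mathcal G$ of $2pK$ hyperplanes. Let $\Omega'$ be the part of $\Omega$ in the shrunken cubes. Every component of $\Omega_K$ contains a component of $\Omega'$, so it suffices to count the latter.

Each point $x$ lies in the closure of at most $\nu$ components of $\Omega'$. Indeed, let $A$ be the intersection of the hyperplanes of $\mathcal A$ through $x$. Near $x$, the domain is a product of $A$ and a transverse cone. By genericity, the hyperplanes of $\mathcal G$ through $x$ have independent linear parts on $A$. In suitable product coordinates, the shrunken cube therefore only restricts the factor $A$ to a convex set. This does not increase the number of local components.

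Any two walls have disjoint relative interiors. We may thus fix, for each pair, a nonconstant affine function that is nonnegative on one wall and nonpositive on the other.

Let $U$ be a component of $\Omega'$, and take $x$, its frame and $y$ from Lemma A.2. For each $i$, the segment from $y$ to $y-\epsilon^iu_i$ contains a point $y_i\in\partial U$. This point lies on some $F_i$ that is either a wall or a member of $\mathcal G$. We fix $\epsilon$ small enough that each $F_i$ contains $x$. We also require the following property for the finitely many defining and separating functions $h$ that vanish at $x$:
$$\text{if the pivot of }h\text{ is not }i,\text{ then }h(y_i)\text{ and }h(y)\text{ have the same nonzero sign.} \tag{9}$$
This holds for small $\epsilon$ because, if the pivot is $l\ne i$, both values equal $c_l\epsilon^l+O(\epsilon^{l+1})$.

Let $L_i$ be the affine hull of the smallest face of $F_i$ containing $x$. If $F_i\in\mathcal G$, this is $F_i$ itself. An affine function that vanishes at $x$ and does not change sign on $F_i$ must vanish on $L_i$.

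The equation of the hyperplane of $F_i$ vanishes at $y_i$, so its pivot is $i$ by (9). Hence $i\in\Pi(L_i)$.

Suppose now that $F_i$ and $F_j$ are distinct walls. Their separating function $h$ vanishes at $x$, and hence on both $L_i$ and $L_j$. It also satisfies $h(y_i)h(y_j)\le0$. By (9), its pivot is $i$ or $j$. Consequently,
$$i\in\Pi(L_j)\quad\text{or}\quad j\in\Pi(L_i).$$
The same conclusion is immediate if $F_i=F_j$. Thus the set $I$ of indices for which $F_i$ is a wall carries a tournament with $S_i\subset\Pi(L_i)$.

Group the components according to $I$ and this tournament. The number of groups depends only on $p$. In a group with $|I|=k$, use optimal weights from (3) for $i\in I$, and use $w_i=1$ for $i\notin I$. These weights satisfy (5). There are at most $2^pM$ possible flats $L_i$ for $i\in I$, and at most $2pK$ otherwise. By Lemma A.1, the group has at most $C_pM^{\tau_k}K^{p-k}$ distinct points $x$. Each serves at most $\nu$ components, which completes the proof. $\square$

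### B. Short Paths in Three Dimensions

**Lemma B.1.** *Let $O$ be the union of the $K$-cubes in $\mathbb R^3$ with $M$ noncrossing walls removed. Let $E\subset O$ be finite, and suppose that no two of its points are joined in $O$ by a path of at most five segments. Then $|E|\le C(K^3+MK^2+M^{3/2})$ for an absolute constant $C$.*

*Proof.* We use planar vertical decomposition. If $t$ points and segments, with $I$ crossing pairs, are removed from a convex polygon with boundedly many sides, the remainder splits into at most $C(1+t+I)$ convex pieces.

Call $x\in E$ *outer* if a path of at most two segments leads from $x$ to a grid plane and lies in $O$ except for its endpoint. For small generic $\delta$, each such path meets one of at most $6(K+1)$ planes at distance $\delta$ from the grid planes. The section of $O$ by one of these planes splits into at most $C(K^2+MK)$ convex pieces. Two paths cannot meet the same piece, since their starting points would then be joined by five segments. There are therefore at most $C(K^3+MK^2)$ outer points.

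From each remaining point, shoot a generic ray. It first leaves $O$ by hitting the relative interior of a wall transversally, at a point on no edge. Consider the parts of two such rays that precede their hits. No segment avoiding the walls can join them. If it met a grid plane, the points would be outer, and otherwise they would be joined by three segments.

Call a plane *rich* if it contains more than $2\sqrt{3M}$ of the at most $3M$ distinct lines spanned by edges of walls. Two planes share at most one line, so $t$ rich planes contain more than $2t\sqrt{3M}-\binom t2$ lines. Taking $t=\lceil\sqrt{3M}\rceil$ shows that there are fewer than $\lceil\sqrt{3M}\rceil$ rich planes.

A ray that hits a wall in a rich plane first crosses one of the two parallel planes at a small generic distance $\delta$. Ignoring the grid, the free part of each such section splits into at most $CM$ convex pieces. Each piece receives at most one ray. This accounts for at most $CM^{3/2}$ points.

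Finally, fix a wall $F$ whose plane is not rich, and fix one of its sides. Let $Z$ be the part of the relative interior of $F$ touched by walls that extend into that side. Such a wall cannot pass through the plane of $F$, since it would then cross $F$. It therefore meets this plane in a vertex or an edge. Two such edges on different lines cannot cross at interior points of both, since their walls would cross.

Merge collinear edges, and subdivide them at their endpoints. Then $Z$ consists of at most $C(\sqrt M+v_F)$ points and noncrossing segments, where $v_F$ counts, with multiplicity, the vertices of walls in the relative interior of $F$. Its complement in that relative interior splits into at most $C(\sqrt M+v_F)$ convex pieces.

Two rays from the chosen side cannot hit the same piece. Otherwise, by compactness, a segment joining points just before their hits would avoid all walls. Since $\sum_Fv_F\le3M$, these rays also number at most $CM^{3/2}$. $\square$

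### C. Proof of Theorem 2

Write $\rho=\rho_{n,M}$. The loss is at most $4$, so we may assume that $\rho<1$, and hence that $M\le n$. Put $R_Q(g)=\int_Q(g-m)^2\,d\mu$.

*Step 1: the number of candidates.* A collection of $t$ walls is described by $t(p+1)$ affine functions, with $t(p+1)^2$ coefficients in total. Adjoin the constant function $1$ and the equations of the voxel hyperplanes. The signs of the maximal minors of the coefficient matrix determine the cells of the arrangement, their sign vectors and their incidences (Björner et al. 1999). They therefore determine both the component partition and the path partition.

These minors are $n^{O(1)}$ polynomials of degree at most $p+1$. A family of $q$ polynomials of degree at most $\Delta$ in $v\ge1$ variables has at most $(C\Delta q)^v$ sign patterns (Warren 1968; Pollack and Roy 1993). Every candidate with $t$ walls thus satisfies
$$\log(1/\pi)\le C(t+1)\log n. \tag{10}$$

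*Step 2: one candidate.* Suppose that $N_Q$ classes of $\mathcal P$ meet $\Omega$. Let $(\mathbf X_0,Y_0)$ be an independent observation. Then $\operatorname{rank}H\le r:=\binom{d+p}pN_Q$ almost surely. Put $\mathbf Y=(Y_i)_{i=0}^{n_1}$ and $\mathbf m=(m(\mathbf X_i)1_Q(\mathbf X_i))_{i=0}^{n_1}$.

Before truncation, the prediction at $\mathbf X_0$ is $(H\mathbf Y)_0-H_{00}Y_0$. Truncation cannot increase the error. By exchangeability,
$$\mathrm ER_Q(\widehat g_{\mathcal P})\le\frac2{n_1+1}\mathrm E\Big\{|H\mathbf Y-\mathbf m|^2+\sum_iH_{ii}^2Y_i^2\Big\}.$$
Given the design, the expectation of the first term is at most $|(I-H)\mathbf m|^2+\bar\sigma^2r$, and that of the second is at most $(1+\bar\sigma^2)r$. Hence
$$\mathrm ER_Q(\widehat g_{\mathcal P})\le2\inf_{g\in V_{\mathcal P}}R_Q(g)+CN_Q/n. \tag{11}$$

*Step 3: selection.* Condition on the fitting sample. For a candidate $g$, put $\Delta_i=(g-m)(\mathbf X_i)1_Q(\mathbf X_i)$ and
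$$Z(g)=\sum_{i>n_1}(\Delta_i^2-2\xi_i\Delta_i).$$
The selected fit $\widehat g$ minimizes $Z(g)+\lambda^{-1}\log\{1/\pi(g)\}$. By (A2), the bound $|\Delta_i|\le2$ and the choice of $\lambda$,
$$\mathrm E\{e^{-\lambda(\Delta_i^2-2\xi_i\Delta_i)}\mid\mathbf X_i\}\le e^{-\lambda\Delta_i^2/2}\le1-\lambda\Delta_i^2/4.$$
It follows that $\mathrm E\exp[\lambda\{n_2R_Q(g)/4-Z(g)\}]\le1$.

Sum these inequalities with the weights $\pi(g)$, whose total is at most one. Retain only the selected term and apply Jensen's inequality. For every candidate $g$, this gives
$$\frac{n_2}4\mathrm ER_Q(\widehat g)\le\mathrm E\Big[Z(\widehat g)+\frac1\lambda\log\frac1{\pi(\widehat g)}\Big]\le n_2R_Q(g)+\frac1\lambda\log\frac1{\pi(g)}. \tag{12}$$

*Step 4: the true walls.* Put $K_*=\rho^{-1/(2s)}$, and let $K$ be the least multiple of $\kappa$ that is at least $K_*$. Then $K\le2K_*\le2n$. For each worker, consider the candidate generated by the $t_Q$ true walls that meet $Q$. A hyperplane meets $O(\kappa^{p-1})$ of the workers' cubes, so $\sum_Qt_Q\le CM\kappa^{p-1}$. Similarly, the voxels that are not free have total $\mu$-mass at most $CM\eta\le C/n$.

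If $m\in\mathcal H^s(\Omega)$, use the component partition. Each class meeting $\Omega$ lies in a component of $\Omega_K$, on which $m$ is within $CK^{-s}$ of a polynomial of degree at most $d$. Moreover,
$$\sum_QN_Q\le CN(M,K). \tag{13}$$
Under (A3)(a), this is Theorem 1. Under (A3)(b), apply Lemma B.1 to one point from each component.

If $p=3$ and $m\in\mathcal W^s(\Omega)$, use the path partition. A segment inside a $K$-cube passes through at most $2(4n+3n^2)+1\le15n^2$ cells. Voxels whose centers are joined by five segments are therefore linked. The centers of the chosen voxels satisfy the hypothesis of Lemma B.1, which gives (13).

Each cell is convex and has diameter at most $\sqrt3\,\eta$. Every point of a class meeting $\Omega$ is thus joined to the center of its chosen voxel by a path in $\Omega$ of length at most $C/K$. Let $q$ be the Taylor polynomial of $m$ of degree $s-1$ at that center. The derivatives of $m-q$ of order $s-1$ vanish at the center and are locally Lipschitz with a bounded constant. Successive integration along the path gives $|m-q|\le CK^{-s}$ on the class.

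Combining (10)–(13) and summing over the workers, we obtain
$$\mathrm E\|\widehat m-m\|^2\le C\Big\{K^{-2s}+\frac{N(M,K)}n+\frac{(\kappa^p+M\kappa^{p-1})\log n}n\Big\}.$$
The first term is at most $\rho$. The definition of $\rho$ gives $M^{\tau_k}K_*^{p-k}\le n\rho$ for every $k$, so the second term is $O(\rho)$.

It remains to bound the last term. If $\kappa\ge2$, then $\kappa\le K_*(\log n)^{-1/2}$. Since $p\ge3$, the numerator is at most $K_*^p+MK_*^{p-1}\le2n\rho$. If $\kappa=1$, use $M\log n\le M^{3/2}+\log^3n$, together with $n\rho\ge M^{\tau_p}\ge M^{3/2}$ and $n\rho\ge n^{p/(2s+p)}$. In both cases the last term is $O(\rho)$. $\square$

## References

Agarwal, P. K., Ezra, E., and Sharir, M. (2026), "Nearly-Tight Bounds for Vertical Decomposition in Three and Four Dimensions," arXiv:2605.09234.

Aronov, B., Miller, E. Y., and Sharir, M. (2020), "Eliminating Depth Cycles among Triangles in Three Dimensions," *Discrete & Computational Geometry*, 64, 627–653.

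Ben-David, S., Hatami, P., and Tal, A. (2017), "Low-Sensitivity Functions from Unambiguous Certificates," in *Innovations in Theoretical Computer Science*.

Bertin, K., and Klutchnikoff, N. (2026), "A Minimax Theory for Pointwise Density Estimation on Geometrically Complex Domains," arXiv:2611.38359.

Björner, A., Las Vergnas, M., Sturmfels, B., White, N., and Ziegler, G. M. (1999), *Oriented Matroids* (2nd ed.), Cambridge: Cambridge University Press.

Chao, T.-W., and Yu, H.-H. H. (2024), "When Joints Meet Extremal Graph Theory," arXiv preprint.

Chatterjee, S., and Goswami, S. (2021), "Adaptive Estimation of Multivariate Piecewise Polynomials and Bounded Variation Functions by Optimal Decision Trees," *The Annals of Statistics*, 49, 2531–2551.

Chazelle, B. (1984), "Convex Partitions of Polyhedra: A Lower Bound and Worst-Case Optimal Algorithm," *SIAM Journal on Computing*, 13, 488–507.

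Finner, H. (1992), "A Generalization of Hölder's Inequality and Some Probability Inequalities," *The Annals of Probability*, 20, 1893–1901.

Forster, J., and Warmuth, M. K. (2002), "Relative Expected Instantaneous Loss Bounds," *Journal of Computer and System Sciences*, 64, 76–102.

Guth, L., and Katz, N. H. (2010), "Algebraic Methods in Discrete Analogs of the Kakeya Problem," *Advances in Mathematics*, 225, 2828–2839.

Korostelev, A. P., and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, New York: Springer.

Li, X., Yu, S., Wang, Y., Wang, G., Wang, L., and Lai, M.-J. (2024), "Nonparametric Regression for 3D Point Cloud Learning," *Journal of Machine Learning Research*, 25, 1–56.

Paterson, M. S., and Yao, F. F. (1990), "Efficient Binary Space Partitions for Hidden-Surface Removal and Solid Modeling," *Discrete & Computational Geometry*, 5, 485–503.

Paterson, M. S., and Yao, F. F. (1992), "Optimal Binary Space Partitions for Orthogonal Objects," *Journal of Algorithms*, 13, 99–113.

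Pollack, R., and Roy, M.-F. (1993), "On the Number of Cells Defined by a Set of Polynomials," *Comptes Rendus de l'Académie des Sciences*, Série I, 316, 573–577.

Ramsay, T. (2002), "Spline Smoothing Over Difficult Regions," *Journal of the Royal Statistical Society*, Series B, 64, 307–319.

Stone, C. J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *The Annals of Statistics*, 10, 1040–1053.

Tidor, J., Yu, H.-H. H., and Zhao, Y. (2022), "Joints of Varieties," *Geometric and Functional Analysis*, 32, 302–339.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Vovk, V. (2001), "Competitive On-Line Statistics," *International Statistical Review*, 69, 213–248.

Wang, G., Wang, Y., Gao, A. S., Wang, L., and Alzheimer's Disease Neuroimaging Initiative (2025), "Efficient Nonparametric Estimation of 3D Point Cloud Signals through Distributed Learning," *Journal of Computational and Graphical Statistics*, 34, 746–758.

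Warren, H. E. (1968), "Lower Bounds for Approximation by Nonlinear Manifolds," *Transactions of the American Mathematical Society*, 133, 167–178.

Yu, H.-H. H., and Zhao, Y. (2023), "Joints Tightened," *American Journal of Mathematics*, 145, 569–583.
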